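\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\Expect}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Tstr}{T_{\text{str}}}

\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The threshold between staking and on-chain lending\\ in a Markowitz model of Proof of Stake}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Proof of Stake (PoS) network, staking competes with on-chain lending for the same tokens.
Chitra (2020) modeled this conflict with $n$ Markowitz agents, gave one-step martingale criteria for a phase transition between lending and staking, and found by simulation that monetary policy selects the phase.
We determine the whole trajectory of the staked supply in this model for large $n$, with the portfolio weights normalized to sum to one and without slashing.
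Suppose that the lending rate stays in a fixed positive interval and that no step mints more than a fraction $n^{-2/3}$ of the supply $S_t$.
Then the staked fraction is $1-S_0/S_t+o(1)$ in probability, uniformly over all times $t\ge 1$, even if rewards and rates are chosen adaptively.
Staking therefore overtakes lending when the supply doubles, whatever the shape of the reward schedule or the lending curve.
Our error bound has order $\log\log n/\log n$, and an example shows that order $1/\log n$ is unavoidable.
Finally, if the schedule is fixed in advance, the supply is unbounded, and each block has one winner, then with high probability a single validator wins all but finitely many blocks.
\end{abstract}

\section{Introduction}
Proof of Stake (PoS) networks choose block producers in proportion to the tokens that they lock up, and pay them in newly minted tokens.
The cost of attacking such a network depends on how much of the supply is locked.
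The protocol does not control this quantity directly.
Holders can also deposit their tokens in a lending contract, such as Compound \cite{compound}, and they will do so if the return is better.
A designer therefore needs to know how the staked supply responds to the reward schedule.

Chitra \cite{chitra} introduced a model for this question in which $n$ agents with random risk preferences repeatedly divide their wealth between staking and lending.
The central finding of that work is a phase transition between a regime where most tokens are lent and a regime where most are staked.
In this paper, we locate the transition.
We normalize Chitra's portfolio weights so that they sum to one.
We assume that the lending rate stays in a fixed positive interval and that each reward is at most $n^{-2/3}S_t$, where $S_t$ is the supply.
Our main result, Claim \ref{cl:main}, is that the staked supply $\zeta_t$ satisfies
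\[
\sup_{t\ge 1}\left|\frac{\zeta_t}{S_t}-\Big(1-\frac{S_0}{S_t}\Big)\right|\longrightarrow 0 \quad\text{in probability as } n\to\infty .
\]
In words, the genesis supply is lent and the minted supply is staked.
The two pools change order at $S_t=2S_0$.

\subsection*{From Rebalancing Bounds to the Staked Supply}
The formal evidence for a transition in \cite{chitra} is local in time.
Claim 5 of that paper compares the lending rate with two thresholds $r_\pm$, which depend on the current state, and obtains the sign of a one-step drift in a second moment.
Claim 6 bounds the rebalancing of one agent over one step.
Neither says how many tokens are staked, and the link between inflation and the dominant pool comes from simulation.
The analysis also assumes a deterministic supply, borrowing demand proportional to supply, and a positive floor on the staked fraction.
Its proofs average over the risk preferences anew at each step, although the model draws them once.

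We keep the preferences fixed, control the entire infinite trajectory, allow adaptive rewards and rates, and assume no floor.
We do not refine the formulas for $r_\pm$, which belong to an unnormalized update that does not conserve wealth.
Instead, we prove the transition between the two regimes directly for the normalized update (see \S\ref{sec:trans}).
The dividing line turns out not to be the one between deflation and inflation: a deflationary policy that triples the supply ends with about two thirds of it staked.

Later work has mostly studied other mechanisms or other agents.
Chitra and Evans \cite{chitraevans} add staking derivatives, and Chitra and Kulkarni \cite{chitrakulkarni} show that redistributing extractable value can avoid equilibria in which nobody stakes.
John, Rivera and Saleh \cite{john} and Cong, He and Tang \cite{cong} derive staking levels in economic equilibrium models, and Tang \cite{tangmf} studies a mean field model of trading.
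Perepelitsa \cite{perepelitsa} finds scaling regimes for stake against an exogenous outside return, and gives an informal argument that one of two classes of agents captures the staking pool.
When every token is staked, the model reduces to a P\'olya urn, whose shares are analyzed in \cite{fanti,rosu,tang}.
To our knowledge, the trajectory of the staked supply in the model of \cite{chitra} has not been determined before.

Two ideas in our proofs are borrowed.
The comparison of growth rates in Claim \ref{cl:select} is a market selection argument in the spirit of Blume and Easley \cite{blume}.
The last case in the proof of Claim \ref{cl:mono} follows Pemantle's method for excluding convergence to an unstable point \cite{pemantle,survey}.
That claim is related to Sidorova's monopoly theorems for two bins with time-dependent power feedback \cite{sidorova}.
Here the feedback comes from portfolio choice, has memory, and depends on an adaptive lending rate.

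We list our assumptions in \S\ref{sec:ass}, define the model in \S\ref{sec:model}, and state the results in \S\ref{sec:formal}.
Notation and all proofs are in the appendix.

\section{Protocol Assumptions}\label{sec:ass}
As in \cite{chitra}, there are $n$ known agents, time is discrete, communication is synchronous, and staking and lending are the only uses of the token.
We write $\F_t$ for the history up to time $t$.

\begin{assumption}[Accounting]\label{as:acc}
An agent's wealth changes only through block rewards.
\end{assumption}
Total wealth thus equals the money supply, as it does in the proofs of \cite{chitra}.
The lending rate affects portfolio choice, but interest, fees and slashing are not credited to or deducted from wealth.

\begin{assumption}[Money Supply]\label{as:supply}
The reward $R_t$ is $\F_t$-measurable and $0\le R_t\le n^{-2/3}S_t$, where $S_{t+1}=S_t+R_t$.
\end{assumption}
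This limits the size of a single reward and places no limit on total issuance.
Rewards may respond to the staked supply or to any other part of the history.

\begin{assumption}[Lending Rate]\label{as:rate}
The lending rate $\gamma_t$ is $\F_t$-measurable and lies in a fixed interval $[\gamma_-,\gamma_+]\subset(0,\infty)$.
\end{assumption}
Within this interval the rate may be set by an adversary.

\begin{assumption}[Genesis]\label{as:gen}
The initial staked and lent balances $x_i(0)\sim\mathsf{Exp}(\lambda_{\text{stake}})$, $y_i(0)\sim\mathsf{Exp}(\lambda_{\text{lend}})$ and the risk parameters $\alpha_i\sim\mathsf{Exp}(\tau_{\text{stake}})$, $\beta_i\sim\mathsf{Exp}(\tau_{\text{lend}})$ are independent and $\F_0$-measurable.
\end{assumption}
These are the distributions of \cite{chitra}.
Their four parameters, and $\gamma_\pm$, stay fixed as $n$ grows.

\section{Model}\label{sec:model}
\subsection{PoS Model}
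At time $t$, agent $i$ stakes $x_i(t)$ tokens and lends $y_i(t)$, and has wealth $W_i(t)=x_i(t)+y_i(t)$.
The staked and lent supplies are $\zeta_t=\sum_i x_i(t)$ and $\ell_t=\sum_i y_i(t)$, so that $S_t=\zeta_t+\ell_t$.
The stake distribution is $q(t)=x(t)/\zeta_t$.
The reward is divided according to an $\F_{t+1}$-measurable probability vector $\xi(t)$:
\[
W_i(t+1)=W_i(t)+R_t\,\xi_i(t),\qquad \Expect[\xi(t)\mid\F_t]=q(t).
\]
This covers a single winner drawn from $q(t)$, an epoch of several draws, and pro rata payment $\xi(t)=q(t)$.

\subsection{Lending Model}
In the \emph{two-state model} of \cite{chitra}, borrowing demand is $kS_t$ for a constant $k>0$, and the rate is quadratic in utilization:
\[
\gamma_t=\Gamma(\zeta_t/S_t),\qquad \Gamma(s)=b_0U(s)+b_1U(s)^2,\qquad U(s)=\frac{k}{k+1-s},
\]
with $b_0,b_1>0$.
This satisfies Assumption \ref{as:rate}.
So does any adapted demand process that acts through the rate and stays above a fixed fraction of the supply.
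Random demand is treated in \cite{chitra} only by simulation.

\subsection{State Transition}\label{sec:trans}
Following \cite{chitra}, agent $i$ has return vector $\mu_i(t)=(q_i(t),\gamma_t)$ and inverse covariance $\Sigma_i^{-1}=\mathrm{diag}(\alpha_i,\beta_i)$.
The return to staking is thus measured by the chance of winning a block.
As $\lambda$ varies, the minimizers of the Markowitz objective $\pi^T\Sigma_i\pi-\lambda\mu_i^T\pi$ \cite{markowitz} are the multiples of $\Sigma_i^{-1}\mu_i$.
The proofs in \cite{chitra} use $\Sigma_i^{-1}\mu_i$ itself, whose entries need not sum to one.
We use the unique multiple whose entries do, the tangency portfolio:
\[
x_i(t+1)=p_i(t+1)W_i(t+1),\qquad
p_i(t+1)=\frac{\alpha_iq_i(t)}{\alpha_iq_i(t)+\beta_i\gamma_t}=\frac{q_i(t)}{q_i(t)+g_t\theta_i}.
\]
Here $\theta_i=\gamma_+\beta_i/\alpha_i$ measures the agent's taste for lending, and $g_t=\gamma_t/\gamma_+\in[g,1]$ with $g=\gamma_-/\gamma_+$.
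The simulations in \cite{chitra} enforce the budget by a constraint at fixed $\lambda$.
That is a different rule, and we do not analyze it.

\section{Formal Properties}\label{sec:formal}
All claims are made under Assumptions \ref{as:acc}--\ref{as:gen} and for sufficiently large $n$.
Unless we say otherwise, the constants $c,C>0$ and the required size of $n$ depend only on $\gamma_\pm$ and the four genesis parameters.
We choose units so that $S_0=1$, although we display $S_0$ in the main statements. Put
\[
\epsilon_n=\frac{24\log\log n}{\log n},\qquad K=\lceil 6\log_2 n\rceil ,
\]
and fix $\epsilon\in[\epsilon_n,g/100]$.
The first claim describes a typical genesis.

\begin{claim}\label{cl:gen}
There is a constant $C_0\ge1$ such that, with $Z_0=C_0n^{-1/2}$, the following hold with probability $1-O(n^{-1/3})$.
\begin{itemize}
\item[(G1)] $\sum_i W_i(0)\,q_i/(q_i+g\theta_i)\le Z_0/2$ for every probability vector $q$.
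\item[(G2)] The set $H=\{i:\theta_i\le\epsilon^2n^{-1/2}\}$ has $\sum_{i\in H}\theta_i\le C\epsilon^4$ and $c\epsilon^2Z_0\le\sum_{i\in H}W_i(0)\le Z_0$.
\item[(G3)] $p_i(1)\ge n^{-6}$ for all $i$.
\end{itemize}
\end{claim}

In Claims \ref{cl:lag}--\ref{cl:persist} we condition on a genesis with these properties.
Let $M_i(t)=W_i(t)-W_i(0)$ be the rewards earned by agent $i$, and define
\[
Z_t=Z_0+S_t-1,\qquad \sigma_t=\frac{\zeta_t}{Z_t},\qquad a_i(t)=\frac{W_i(t)}{\theta_iZ_t},\qquad
\Phi_t=\frac{2Z_0}{Z_t}+\sum_i\Big(\frac{M_i(t)}{Z_t}\wedge4\theta_i\Big).
\]
For $t\ge1$, (G1) gives
\begin{equation}\label{eq:ceiling}
\sum_ip_i(t)W_i(0)\le \frac{Z_0}{2},\qquad
(1-\sigma_t)Z_t=\ell_t-1+Z_0\ \ge\ \frac{Z_0}{2}+\sum_i(1-p_i(t))M_i(t).
\end{equation}
Hence $Z_t$ is a ceiling on the staked supply, and we must show that the ceiling is nearly attained.

One obstacle is that portfolios adjust with a lag, so that a wealthy agent with almost no stake needs many steps to rebuild it.
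Call agent $i$ \emph{stranded} at time $t\ge1$ if $a_i(t)\ge4$ and $p_i(t)<n^{-6}$.
Let $\Tstr$ be the first time that some agent is stranded.

\begin{claim}\label{cl:lag}
For $K<t\le\Tstr$ and all $i$,
\[
y_i(t)\le4\theta_iZ_t+W_i(t)-W_i(t-K),\qquad\text{and}\qquad 1-\sigma_t\le\Phi_t+n^{-1/7}.
\]
\end{claim}

The next claim shows that the stake comes close to its ceiling before much has been minted. Define
\[
T_1=\min\{t\ge1:\sigma_t\ge1-\epsilon\},\qquad T_*=\min\{t:Z_t\ge\epsilon^{-6/\epsilon}Z_0\},\qquad \mathcal E=\{T_1<T_*\wedge\Tstr\}.
\]

\begin{claim}\label{cl:select}
With probability $1-O(\epsilon)$, either $T_*=\infty$, or $\mathcal E$ occurs and $\sigma_t\ge\epsilon^3/2$ for $K<t\le T_1$.
\end{claim}

Once the stake is close to its ceiling, it stays there.

\begin{claim}\label{cl:persist}
Let $\eta\in[\epsilon,g/100]$. Outside an event of probability $O(\epsilon/\eta)$, if $\mathcal E$ occurs then $\Tstr=\infty$, and $\Phi_t\le\eta$ and $\sigma_t\ge1-2\eta$ for all $t\ge T_1$.
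\end{claim}

Together these give our main result.

\begin{claim}[Phase transition]\label{cl:main}
For every $\eta\in(0,1)$, with probability at least $1-C\epsilon_n/\eta$,
\[
(1-Cn^{-1/2})\,S_0\ \le\ \ell_t\ \le\ (1+Cn^{-1/4})\,S_0+\eta\,(S_t-S_0)\qquad\text{for all }t\ge1 .
\]
In particular, for each fixed $\delta\in(0,1)$, with probability $1-O(\epsilon_n/\delta)$ we have $\ell_t>\zeta_t$ at every $t\ge1$ with $S_t\le(2-\delta)S_0$, and $\ell_t<\zeta_t$ at every $t$ with $S_t\ge(2+\delta)S_0$.
\end{claim}

The mechanism has three parts:
\begin{itemize}
\item A typical holder has little chance of winning a block and prefers to lend. Almost all of the genesis stake leaves in the first step.
\item While a noticeable part of the minted supply is lent, the agents in $H$, who lend very little, grow faster than $Z_t$. This cannot last, because their wealth is at most $Z_t$.
\item Once nearly all minted tokens are staked, an agent who lends a fixed fraction of its wealth is diluted. This makes $\Phi_t$ a supermartingale.
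\end{itemize}
The limiting staked fraction $1-S_0/S_t$ is continuous in the supply.
The transition is a zero--one law for which pool is larger.
Convergence in $n$ is slow, and this is a feature of the model: the error in Claim \ref{cl:main} is optimal up to the factor $\log\log n$.

\begin{claim}\label{cl:tight}
With pro rata payment, there is a reward schedule for which, with probability at least $1/2$, the first time $T$ with $S_T\ge2S_0$ satisfies $\ell_T\ge S_0+c\,(S_T-S_0)/\log n$.
\end{claim}

\paragraph{Agent-level Behavior}
Claim 6 of \cite{chitra} concerns the change in one agent's stake share over one step.
After an initial period, we can control the sum of these changes over all agents, at all steps simultaneously.
The same argument shows that the stake is concentrated.

\begin{claim}\label{cl:agents}
For every $\eta\in(0,1)$, with probability at least $1-C\epsilon_n/\eta$, the following hold at every $t$ with $S_t\ge(1+C_0n^{-1/4})S_0$.
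We have $\Vert q(t+1)-q(t)\Vert_1\le C\eta$, and some set of at most $C\sqrt{\eta n}$ agents holds a fraction at least $1-C\eta$ of the stake.
\end{claim}

\subsection{Deflationary Monetary Policy}
Let $R_t=R_0\varrho^t$ with $\varrho<1$ and $R_0\le n^{-2/3}S_0$.
The terminal supply is $S_\infty=S_0+R_0/(1-\varrho)$.
By Claim \ref{cl:main}, the long-run staked fraction is $1-S_0/S_\infty+o(1)$ with high probability, so the critical policies are those with
\[
R_0=(1-\varrho)S_0 .
\]
Deflationary policies occur on both sides of this line, and the line does not depend on the lending curve.

\subsection{Inflationary Monetary Policy}
If $S_t\to\infty$, then Claim \ref{cl:main} gives a long-run staked fraction of $1-o(1)$ with high probability.
This holds for polynomial, exponential and arbitrarily slow growth.
For schedules fixed in advance we can also describe the limit $t\to\infty$ exactly.

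\begin{claim}\label{cl:mono}
Suppose that all rewards are $\F_0$-measurable, that $S_t\to\infty$, and that each reward goes to a single winner.
With probability $1-O(\epsilon_n)$, one agent $I$ wins all but finitely many blocks, and
\[
\frac{\zeta_{t+1}}{S_{t+1}}-\frac{\alpha_I}{\alpha_I+\beta_I\gamma_t}\longrightarrow0 .
\]
In the two-state model, with constants that also depend on $\Gamma$, the staked fraction moreover converges to the unique solution in $[0,1]$ of $s=\alpha_I/(\alpha_I+\beta_I\Gamma(s))$.
\end{claim}

No monotonicity or other regularity of the schedule is needed.
By contrast, when there is no lending and the reward is constant, every agent keeps a positive limiting share, as in the classical P\'olya urn \cite{rosu,survey}.

\section{Conclusions and Future Work}
In the normalized model, for large $n$ and under Assumptions \ref{as:acc}--\ref{as:gen}, cumulative issuance determines the staked fraction.
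Neither the lending curve nor a feedback rule for rewards changes this relation at leading order.
The added stake is held by few agents, so a high staked fraction does not by itself mean that the network is decentralized.

These conclusions depend on the return vector of \cite{chitra}.
If agents used the yield $R_t/\zeta_t$ in place of $q_i(t)$, the same portfolio rule would give $\zeta_t\zeta_{t+1}\le R_tS_{t+1}\max_i\alpha_i/(\beta_i\gamma_-)$.
The staked fraction would then have limit inferior zero under every polynomial policy.
It would be useful to know which rule better describes real holders.
We also leave open the effect of slashing and accrued interest, the time needed to reach monopoly, and whether the factor $\log\log n$ can be removed.

\clearpage
\appendix
\section*{Appendix}
\section{Notation}
We write $a\wedge b=\min(a,b)$ and set $\min\emptyset=\infty$.
A set used as a subscript denotes a sum, as in $W_H=\sum_{i\in H}W_i$.
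The constants $c,C$ may change from line to line, and we drop the argument $t$ when it is clear.
Put
\[
w_i=\frac{W_i(t)}{Z_t}=\theta_ia_i,\qquad m_i=\frac{M_i(t)}{Z_t},\qquad z_i=\frac1{p_i(t)},\qquad d_t=\frac{R_t}{Z_{t+1}},\qquad r=n^{-1/6}.
\]
Since $Z_0\le1$ and $Z_t\ge Z_0$, we have $S_t\le Z_t/Z_0$.
Assumption \ref{as:supply} therefore gives $R_t\le rZ_t$.
For large $n$ we have $(K+2)r\le n^{-1/7}\le\epsilon_n^4$.
Also $\epsilon^{-6/\epsilon}\le(\log n)^{6/\epsilon_n}=n^{1/4}$.

For $t\ge1$, substituting $q_i=w_ip_i/\sigma_t$ in the portfolio rule gives
\begin{equation}\label{eq:rec}
z_i(t+1)=1+\frac{g_t\theta_i}{q_i(t)}=1+g_t\sigma_t\frac{z_i(t)}{a_i(t)}\le1+\frac{z_i(t)}{a_i(t)},
\end{equation}
where the inequality uses $\sigma_t\le1$ from \eqref{eq:ceiling}.
From $q_i(t-1)\le W_i(t)/\zeta_{t-1}$ and $Z_t\le\frac32Z_{t-1}$ we get
\begin{equation}\label{eq:odds}
\frac{p_i(t)}{1-p_i(t)}\le\frac{3a_i(t)}{2g\,\sigma_{t-1}} .
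\end{equation}
The reward rule gives
\begin{equation}\label{eq:drift}
w_i(t+1)=w_i(t)+d_t\big(\xi_i(t)-w_i(t)\big),\qquad m_i(t+1)=m_i(t)+d_t\big(\xi_i(t)-m_i(t)\big).
\end{equation}

We use two standard maximal inequalities.
A nonnegative supermartingale started at $x$ reaches level $L$ with probability at most $x/L$ (Ville's inequality).
A martingale $N$ with $N_0=0$ and $\sup_t\Expect N_t^2\le v$ satisfies
\begin{equation}\label{eq:cantelli}
\Prob[N_t\le-\lambda\text{ for some }t]\le \frac{v}{v+\lambda^2}\qquad(\lambda>0),
\end{equation}
by Doob's inequality for $(N_t-v/\lambda)^2$.

\section{Proof of Claim \ref{cl:gen}}
Let $\omega_i$ be the genesis wealth of agent $i$ before we rescale to $S_0=1$.
The $\omega_i$ are i.i.d., have all moments, and are independent of the $\theta_i$.
By Chebyshev's inequality, $\sum_i\omega_i=\Theta(n)$ with probability $1-O(1/n)$, and then $W_i(0)=\Theta(\omega_i/n)$.

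Since $\theta_i$ is a multiple of a ratio of independent exponentials, $\Prob[\theta_i\le u]=u/(u+b)$ for a constant $b>0$.
Fix $u\in[n^{-2/3},1]$ and let $X_i$ be any one of
\[
\ind[\theta_i\le u],\qquad \omega_i\ind[\theta_i\le u],\qquad \omega_i\ind[\theta_i\le u\omega_i],\qquad \ind[u/2\le\theta_i\le u,\ 1\le\omega_i\le2].
\]
In each case $\Expect X_i=\Theta(u)$ and $\Expect X_i^2=O(u)$, so Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\sum_iX_i=\Theta(nu)\qquad\text{with probability }1-O(n^{-1/3}).
\end{equation}

For (G1), observe that
\[
\frac{W_i(0)q_i}{q_i+g\theta_i}\le n^{-1/2}q_i+W_i(0)\,\ind\big[W_i(0)>g\theta_in^{-1/2}\big].
\]
The event in the indicator implies $\theta_i\le Cn^{-1/2}\omega_i$.
By \eqref{eq:cheb}, the sum over $i$ is $O(n^{-1/2})$, uniformly in $q$.
For (G2), take $u=\epsilon^2n^{-1/2}$ in \eqref{eq:cheb} to get $|H|=\Theta(\epsilon^2\sqrt n)$ and $W_H(0)=\Theta(\epsilon^2n^{-1/2})$.
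Both properties follow once $C_0$ is large enough.

For (G3), a union bound shows that, with probability $1-O(1/n)$, every unscaled initial stake is at least $n^{-2}$ and every $\theta_i$ is at most $n^2$.
Then $q_i(0)\ge cn^{-3}$ and $z_i(1)\le1+Cn^5\le n^6$. \qed

\section{Proof of Claim \ref{cl:lag}}
If $a_i(t-K)<4$, the first inequality follows from $y_i(t)\le W_i(t)$.
Otherwise $z_i(t-K)\le n^6$, because nobody is stranded at time $t-K$.
For $t-K\le u<t$ we have $a_i(u)\ge4Z_{t-K}/Z_u\ge2$, so \eqref{eq:rec} gives $z_i(u+1)-2\le(z_i(u)-2)/2$.
Hence $z_i(t-1)\le2+2^{1-K}n^6\le4$.
One more use of \eqref{eq:rec} gives $1-p_i(t)\le z_i(t)-1\le4/a_i(t-1)$, and therefore
\[
y_i(t)\le(1-p_i(t))W_i(t-1)+W_i(t)-W_i(t-1)\le4\theta_iZ_t+W_i(t)-W_i(t-K).
\]

We also have $y_i(t)-W_i(0)\le M_i(t)$.
Combining the two bounds and summing over $i$ yields
\[
\ell_t-1\le\sum_i\big(M_i(t)\wedge4\theta_iZ_t\big)+KrZ_t .
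\]
The second inequality now follows from $(1-\sigma_t)Z_t=\ell_t-1+Z_0$. \qed

\section{Proof of Claim \ref{cl:select}}
\paragraph{Stranding requires unlikely rewards.}
Call a time $u\ge1$ \emph{idle} for agent $i$ if $a_i(u)<4$ and $z_i(u+1)>n^6$.
This event is in $\F_u$, and by \eqref{eq:rec} it implies $q_i(u)\le2\theta_in^{-6}$.
Let
\[
B_i(T)=\sum_{1\le u<T}d_u\,\xi_i(u)\,\ind[u\text{ is idle for }i].
\]
We show that
\begin{equation}\label{eq:strand}
\text{if $i$ is stranded at time $T=\Tstr<\infty$, then }B_i(T)\ge2\theta_i .
\end{equation}
By \eqref{eq:rec}, $a_i(u)\ge2$ implies $z_i(u+1)\le\max(2,z_i(u))$.
Since $z_i(1)\le n^6<z_i(T)$, there is a last time $v\in[1,T)$ with $a_i(v)<2$.
Backward induction from $T$ gives $z_i(u)>n^6$ for $v<u\le T$.
Agent $i$ is not stranded before $T$, so $a_i(u)<4$ for $v<u<T$.
Thus every $u\in[v,T)$ is idle, and \eqref{eq:drift} gives $B_i(T)\ge w_i(T)-w_i(v)\ge2\theta_i$.

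Since $d_u\le\log(Z_{u+1}/Z_u)$, we have $\sum_{u<T_*}d_u\le\log(2n^{1/4})\le\log n$. Hence
\begin{equation}\label{eq:early}
\Expect B_i(T_*)\le2\theta_in^{-6}\log n .
\end{equation}
By \eqref{eq:strand}, Markov's inequality and a union bound, the event $\{\Tstr\le T_*<\infty\}$ has probability at most $n^{-5}\log n$.

\paragraph{Growth of $H$.}
Let
\[
N_t=\frac{Z_t}{W_H(t)}\Big(\frac{Z_t}{Z_0}\Big)^{\epsilon/2},\qquad L=c_1\epsilon^{-3},
\]
where $c_1\le1$ is a small constant.
By (G2), $W_H(t)\le Z_t$ for all $t$, so $N_{T_*}\ge L$ if $T_*<\infty$.
We have $Z_{K+2}\le2Z_0$, while \eqref{eq:ceiling} gives $Z_{T_1}\ge Z_0/(2\epsilon)$.
Hence $T_1,T_*>K+2$, and (G2) gives $N_{K+1}\le C\epsilon^{-2}$.

Let $\nu$ be the first $t\ge K+1$ such that $N_t\ge L$ or $t\ge T_1\wedge\Tstr$.
For $K<t<\nu$ we have $Z_t\le LW_H$, so Claim \ref{cl:lag} and (G2) give
\[
y_H+R_t\le\big(4\theta_H+(K+1)r\big)Z_t\le C\epsilon^4LW_H\le\frac\epsilon2W_H
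\]
if $c_1$ is small enough.
Since also $\zeta_t\le(1-\epsilon)Z_t$,
\[
\frac{q_H}{W_H+R_t}=\frac1{\zeta_t}\cdot\frac{W_H-y_H}{W_H+R_t}\ge\frac{1-\epsilon/2}{(1-\epsilon)Z_t}\ge\frac{1+\epsilon/2}{Z_t}.
\]
The function $\xi\mapsto1/(W_H+R_t\xi)$ lies below its chord on $[0,1]$. Therefore
\[
\Expect\left[\frac{W_H(t)}{W_H(t+1)}\,\Big|\,\F_t\right]\le1-\frac{q_HR_t}{W_H+R_t}\le e^{-(1+\epsilon/2)R_t/Z_t}\le\Big(\frac{Z_t}{Z_{t+1}}\Big)^{1+\epsilon/2}.
\]
So $N_t$ is a supermartingale from time $K+1$ until $\nu$.
Ville's inequality gives $\Prob[\nu<\infty,\ N_\nu\ge L]=O(\epsilon)$.

Suppose that neither exceptional event occurs and that $T_*<\infty$.
Then $\nu<T_*<\Tstr$ and $N_\nu<L$, which forces $\nu=T_1$.
Thus $\mathcal E$ occurs.
For $K<t<T_1$ we have $\sigma_t\ge(W_H-y_H)/Z_t\ge1/(2L)\ge\epsilon^3/2$, and $\sigma_{T_1}\ge1-\epsilon$. \qed

\section{Proof of Claim \ref{cl:persist}}
We work on $\mathcal E$, which belongs to $\F_{T_1}$.

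\paragraph{The potential starts small.}
Let $t=T_1$. By \eqref{eq:ceiling},
\begin{equation}\label{eq:entry}
\frac{Z_0}{2Z_t}+\sum_i(1-p_i)m_i\le\epsilon .
\end{equation}
If $q_i(t-1)\le16\theta_i$, then $1-p_i(t)\ge g/17$.
Otherwise $4\theta_i\le q_i(t-1)/4$.
Summing over $i$ gives $\Phi_t\le1/4+17\epsilon/g\le0.42$.
Since $\Phi_{t-1}\le(1+r)\Phi_t$ and $t-1>K$, Claim \ref{cl:lag} gives $\sigma_{t-1}\ge1/2$.

We can now improve the bound on $\Phi_t$.
If $W_i(0)\le M_i(t)$, then $a_i\le2m_i/\theta_i$, and \eqref{eq:odds} gives
\[
(1-p_i)m_i\ge\frac{g\theta_im_i}{g\theta_i+6m_i}\ge\frac g{28}\,(m_i\wedge4\theta_i).
\]
If $W_i(0)>M_i(t)$, then $m_i\le(1-p_i)m_i+p_iW_i(0)/Z_t$.
By \eqref{eq:ceiling} and \eqref{eq:entry}, it follows that $\Phi_{T_1}\le28\epsilon/g$.

\paragraph{The potential is a supermartingale.}
Let $T_2$ be the first $t\ge T_1$ such that $\Phi_t>\eta$ or $t=\Tstr$.
Let $T_1\le t<T_2$.
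Claim \ref{cl:lag} gives $\sigma_t\ge1-2\eta\ge1-g/50$, and we also have $\sigma_{t-1}\ge1/2$.
By \eqref{eq:odds},
\begin{equation}\label{eq:dilute}
a_i\le8\quad\Longrightarrow\quad p_i\le\frac{24}{24+g}\le1-\frac g{25}\le\Big(1-\frac g{50}\Big)\sigma_t .
\end{equation}
Consider an agent with $m_i<4\theta_i$, and recall that $q_i=p_i(M_i+W_i(0))/\zeta_t$.
If $W_i(0)\le M_i$, then $a_i<8$, and \eqref{eq:dilute} gives $p_iM_i/\zeta_t\le m_i$.
If $W_i(0)>M_i$, then $q_i\le2p_iW_i(0)/\zeta_t$.
In both cases $q_i-m_i\le2p_iW_i(0)/\zeta_t$.

By concavity, \eqref{eq:drift} and \eqref{eq:ceiling}, the conditional expected increase of $\sum_i(m_i\wedge4\theta_i)$ is at most
\[
d_t\sum_{i:\,m_i<4\theta_i}(q_i-m_i)\le\frac{d_tZ_0}{\zeta_t}\le\frac{2d_tZ_0}{Z_t}=\frac{2Z_0}{Z_t}-\frac{2Z_0}{Z_{t+1}} .
\]
So $\Phi_t$ is a supermartingale from $T_1$ until $T_2$.
Ville's inequality gives
\[
\Prob[\mathcal E,\ T_2<\infty,\ \Phi_{T_2}>\eta]\le\frac{28\epsilon}{g\eta}.
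\]

\paragraph{Nobody is stranded.}
For $T_1\le t<T_2$, concavity, \eqref{eq:drift} and \eqref{eq:dilute} give
\begin{equation}\label{eq:single}
\Expect[w_i(t+1)\wedge4\theta_i\mid\F_t]\le w_i(t)\wedge4\theta_i-\frac g{50}\,d_tw_i(t)\,\ind[a_i(t)<4].
\end{equation}
Summing over time,
\begin{equation}\label{eq:occ}
\Expect\Big[\ind_{\mathcal E}\sum_{T_1\le t<T_2}d_tw_i(t)\,\ind[a_i(t)<4]\Big]\le\frac{200\,\theta_i}g .
\end{equation}
In this range, \eqref{eq:odds} gives $q_i=w_ip_i/\sigma_t\le6w_i^2/(g\theta_i)$.
At an idle time we also have $q_i\le2\theta_in^{-6}$.
The geometric mean of these bounds is $q_i\le Cn^{-3}w_i$.
Together with \eqref{eq:early} and \eqref{eq:occ}, this gives $\Expect[\ind_{\mathcal E}B_i(T_2)]\le C\theta_in^{-3}$.
By \eqref{eq:strand}, Markov's inequality and a union bound, $\Prob[\mathcal E,\ T_2=\Tstr<\infty]=O(n^{-2})$.

Hence $\Prob[\mathcal E,\ T_2<\infty]=O(\epsilon/\eta)$, and all the conclusions hold on $\mathcal E\cap\{T_2=\infty\}$. \qed

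\section{Proof of Claim \ref{cl:main}}
After enlarging $C$, we may assume that $2\epsilon_n\le\eta\le g/50$.
Apply Claims \ref{cl:gen}, \ref{cl:select} and \ref{cl:persist} with $\epsilon=\epsilon_n$ and with $\eta/2$ in place of $\eta$.
Their conclusions hold together with probability $1-O(\epsilon_n/\eta)$.

By \eqref{eq:ceiling}, $\ell_t\ge1-Z_0/2$ for all $t\ge1$.
If $t<T_*$, then $\ell_t\le S_t\le1+n^{1/4}Z_0=1+C_0n^{-1/4}$.
If $t\ge T_*$, then $\mathcal E$ occurs and $t>T_1$, so
\[
\ell_t=1-Z_0+(1-\sigma_t)Z_t\le1-Z_0+\eta Z_t\le1+\eta(S_t-1).
\]
For the last statement, take $\eta=\delta/10$ and use $1/(2+\delta)\le1/2-\delta/6$. \qed

\section{Proof of Claim \ref{cl:tight}}
Let $R_t=0$ for $t\le K+1$ and $R_t=n^{-10}$ afterwards.
Apply Claims \ref{cl:gen}, \ref{cl:select} and \ref{cl:persist} with $\eta=g/100$ and a small constant $\epsilon$.
With probability at least $3/4$, (G1)--(G3) hold, nobody is ever stranded, and $\sigma_t\ge c$ for all $t>K$.
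We work on this event.
The further uses of \eqref{eq:cheb} below cost probability $o(1)$.

By \eqref{eq:odds}, there is a constant $a_*\in(0,1)$ such that for $t\ge K+2$,
\begin{equation}\label{eq:lowhigh}
a_i\le a_*\ \Longrightarrow\ p_i\le\sigma_t/4,\qquad\qquad a_i>a_*\ \Longrightarrow\ y_i\ge c\,\theta_iZ_t .
\end{equation}
In the first case $q_i\le w_i$.
Since $\xi=q$, \eqref{eq:drift} shows that such an agent keeps $a_i\le a_*$ forever.

Define $\Pi_t=\prod_{v<t}(1+R_v/\zeta_v)$ and $h_t=Z_0+\sum_{v<t}R_v/\Pi_{v+1}$.
Then $h_t\le Z_t\le Z_0\Pi_t$.
From $W_i(v+1)=W_i(v)+R_v(W_i(v)-y_i(v))/\zeta_v$ we get
\begin{equation}\label{eq:disc}
\frac{W_i(t)}{\Pi_t}=W_i(0)-\sum_{v<t}\frac{y_i(v)}{\zeta_v}\,(h_{v+1}-h_v).
\end{equation}
Suppose that $t\ge K+2$ and $a_i(t)>a_*$.
Then $a_i>a_*$ throughout $[K+2,t]$.
At time $K+2$ this says $W_i(0)>a_*\theta_iZ_0$, while \eqref{eq:lowhigh} and \eqref{eq:disc} give $W_i(0)\ge c\,\theta_i(h_t-Z_0)$.
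Thus $W_i(0)\ge c\,\theta_ih_t$.

Let $h=\sqrt{(\log n)/n}$ and suppose that $h_t\ge h$.
Agents with $a_i(t)>a_*$ then have $\theta_i\le C\omega_i/(nh)$.
By \eqref{eq:cheb} and \eqref{eq:disc}, their total wealth is at most $C\Pi_t/(nh)$.
By \eqref{eq:ceiling} and \eqref{eq:lowhigh}, the other agents stake at most $\zeta_t/4+Z_0/2$.
This is at most $\zeta_t/2$, since $\zeta_t\ge ch$.
It follows that $Z_t\le C\Pi_t/(nh)$, and so
\[
h_{t+1}-h_t\le\frac{C}{nh}\cdot\frac{R_t}{Z_t}.
\]
Since $\sum_{t<T}R_t/Z_t=O(\log n)$, we conclude that $h_T\le h+n^{-10}+C(\log n)/(nh)\le Ch$.

Let $u=c_2/(nh)$ for a small constant $c_2$, and let $G=\{i:u/2\le\theta_i\le u,\ 1\le\omega_i\le2\}$.
By \eqref{eq:cheb}, $|G|=\Theta(nu)$.
For $i\in G$ and $t>K$, Claim \ref{cl:lag} gives $y_i\le4\theta_iZ_t+Kn^{-10}\le C\theta_i\zeta_t$.
If $c_2$ is small enough, \eqref{eq:disc} gives
\[
W_i(T)/\Pi_T\ge W_i(0)-Cuh\ge W_i(0)/2\ge\theta_iZ_0 .
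\]
Hence $a_i(T)\ge1$.
By \eqref{eq:lowhigh} and $Z_T\ge1$, we get $(1-p_i(T))M_i(T)\ge y_i(T)-W_i(0)\ge cu$.
Finally, \eqref{eq:ceiling} gives $\ell_T-1\ge cnu^2-Z_0/2\ge c/\log n$, and $S_T-1\le2$. \qed

\section{Proof of Claim \ref{cl:agents}}
We may assume that $\epsilon_n\le\eta\le g/100$.
Apply Claims \ref{cl:gen}, \ref{cl:select} and \ref{cl:persist} with $\epsilon=\epsilon_n$.
The times in question satisfy $t\ge T_*$, so $\Phi_t\le\eta$ and $\sigma_t\ge1-2\eta$.

The vectors $q(t)$ and $m(t)$ have total mass at most one, and both dominate $(p_im_i)_i$ coordinatewise.
By \eqref{eq:ceiling}, $\sum_ip_im_i\ge\sigma_t-Z_0/(2Z_t)\ge1-3\eta$.
Hence $\Vert q(t)-m(t)\Vert_1\le6\eta$, and likewise at time $t+1$.
By \eqref{eq:drift}, $\Vert m(t+1)-m(t)\Vert_1\le2r$, which proves the first statement.

Let $A=\{i:m_i\ge4\theta_i\}$.
From $\Phi_t\le\eta$ we get $\theta_A\le\eta$ and $\sum_{i\notin A}m_i\le\eta$, so $q_A\ge1-7\eta$.
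With $u=\sqrt{\eta/n}$, \eqref{eq:cheb} gives $|A|\le|\{i:\theta_i\le u\}|+\eta/u\le C\sqrt{\eta n}$. \qed

\section{Proof of Claim \ref{cl:mono}}
Take $\epsilon=\epsilon_n$ and a small constant $\eta$.
Condition on $\F_0$ and assume (G1)--(G3).
The sequence $d_t$ is then deterministic, and $\sum_td_t=\infty$ because $Z_t\to\infty$.
Since $T_*<\infty$, the event $\mathcal G=\mathcal E\cap\{T_2=\infty\}$ has probability $1-O(\epsilon_n)$.

\paragraph{Survivors.}
Almost surely on $\mathcal G$, the supermartingale in \eqref{eq:single} converges and the sum in \eqref{eq:occ} is finite.
The limit of $w_i\wedge4\theta_i$ must therefore be $0$ or $4\theta_i$.

If the limit is $0$, then $a_i\to0$.
By \eqref{eq:rec}, $z_i$ eventually at least doubles in every step, so $\sum_tq_i(t)<\infty$.
By the conditional Borel--Cantelli lemma, agent $i$ wins finitely often.
If the limit is $4\theta_i$, call $i$ a \emph{survivor}.
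A survivor has $\liminf a_i\ge4$, and hence $\limsup z_i\le4/3$ by \eqref{eq:rec}.
There is at least one survivor, since $\sum_iw_i\ge1$.

\paragraph{Two agents cannot both survive.}
Fix $i\ne j$ and a time $T$ with $Z_T\ge1$.
Let $\nu$ be the first $t\ge T$ at which one of the conditions
\[
\sigma_t\ge1/2,\qquad a_i,a_j\ge3,\qquad z_i,z_j\le2
\]
fails.
There are countably many choices of $(i,j,T)$, so it suffices to prove that $\nu<\infty$ almost surely.
By L\'evy's zero--one law, this follows if $\Prob[\nu<\infty\mid\F_t]\ge c$ for infinitely many deterministic $t$.
In this part of the proof, constants may depend on $n$, the genesis and the schedule.

For $T\le t<\nu$, the quantities $W_i,W_j,\zeta_t$ are $\Theta(Z_t)$, and $q_i,q_j\ge c$. Put
\[
D_t=\frac{W_i}{W_i+W_j}-\frac{\theta_i}{\theta_i+\theta_j}=\frac{\theta_i\theta_jZ_t\,(a_i-a_j)}{(W_i+W_j)(\theta_i+\theta_j)},\qquad V_t=z_j-z_i .
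\]
A win by $i$ raises $D$ by $\Theta(d_t)$, a win by $j$ lowers it by $\Theta(d_t)$, and other wins leave it unchanged.
So the increment of $D$ has conditional variance $\Theta(d_t^2)$.
Direct computation and \eqref{eq:rec} give
\begin{align}
\Expect[D_{t+1}-D_t\mid\F_t]&=\frac{R_tW_iW_j\,(p_i-p_j)}{\zeta_t(W_i+W_j)(W_i+W_j+R_t)}=f_td_tV_t,\label{eq:D}\\
V_{t+1}&=\frac{g_t\sigma_t}{a_j}V_t+g_t\sigma_tz_i\,\frac{a_i-a_j}{a_ia_j}=\kappa_tV_t+e_tD_t,\label{eq:V}
\end{align}
where $0\le\kappa_t\le1/3$ and $e_t,f_t\in[c,C]$.

\emph{Case 1: $d_t\ge\delta>0$ for infinitely many $t$.}
Take such a $t\ge T$ with $t<\nu$, and assume by symmetry that $D_t\ge0$.
Let $k$ be a large constant.
With conditional probability at least $c^k$, either $\nu\le t+k$ or agent $i$ wins the next $k$ blocks.
Suppose that the latter happens and $\nu>t+k$.
Then $D_u\ge\delta':=c\delta$ for $t<u\le t+k$, and \eqref{eq:V} gives $V_{t+k}\ge c\delta'-3^{1-k}\ge c\delta'/2$.

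Let $\tau$ be the first $u\ge t+k$ such that $D_u\le\delta'/2$ or $u=\nu$.
Before $\tau$, \eqref{eq:V} keeps $V_u\ge c\delta'/2$.
By \eqref{eq:D}, $D$ is then a bounded submartingale whose drift is at least a constant times $d_u$.
Since $\sum_ud_u=\infty$, $\tau$ is almost surely finite.
Optional stopping shows that $D_\tau>\delta'/2$, and hence $\tau=\nu$, with conditional probability at least $\delta'/2$.

\medskip
In the remaining cases $d_t\to0$.
Let $\rho_t=3^{T-t}+\sum_{T\le u<t}3^{u-t}d_u$.
Iterate \eqref{eq:V}, use $|D_t-D_v|\le C\sum_{v\le u<t}d_u$, and substitute in \eqref{eq:D}.
For $T<t<\nu$ this gives
\begin{equation}\label{eq:repel}
\Expect[D_{t+1}-D_t\mid\F_t]=d_t\big(f'_tD_t+O(\rho_t)\big),\qquad f'_t\ge c .
\end{equation}
By Young's convolution inequality, $\sum_{t=T}^N\rho_t^2\le C\big(1+\sum_{t=T}^Nd_t^2\big)$ for all $N$.

\emph{Case 2: $d_t\to0$ and $\sum_td_t^2=\infty$.}
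Using \eqref{eq:repel} and completing the square,
\[
\Expect[D_{t+1}^2-D_t^2\mid\F_t]\ge cd_t^2-Cd_t\rho_t^2\qquad(T<t<\nu).
\]
Since $d_t\to0$, the sum of the right side over $T<t\le N$ is at least $\frac c2\sum_{T<t\le N}d_t^2-C'$, with $C'$ independent of $N$.
As $|D|\le1$, it follows that $\Expect\sum_{T<t<\nu}d_t^2<\infty$.
So $\nu<\infty$ almost surely.

\emph{Case 3: $\sum_td_t^2<\infty$.}
Let $v_t^2=\sum_{u\ge t}d_u^2>0$.
Since $\sum_u\rho_u^2<\infty$, the Cauchy--Schwarz inequality gives $\sum_{u\ge t}d_u\rho_u=o(v_t)$.
Fix a large $t$ with $t<\nu$, and a small constant $\lambda>0$.
Let $\tau$ be the first $u\ge t$ such that $|D_u|\ge\lambda v_t$ or $u=\nu$.

If $\tau>t$, then $|D_{u\wedge\tau}|\le Cv_t$ for all $u\ge t$, and \eqref{eq:repel} gives
\[
\Expect[D_{u+1}^2-D_u^2\mid\F_u]\ge c_3d_u^2-Cv_td_u\rho_u\qquad(t\le u<\tau).
\]
Summing over $u$ and dividing by $v_t^2$,
\[
c_3\Prob[\tau=\infty\mid\F_t]-o(1)\le\lambda^2+C\,\Prob[\tau<\infty\mid\F_t].
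\]
Taking $\lambda^2\le c_3/2$ gives $\Prob[\tau<\infty\mid\F_t]\ge c$.
This bound is trivial if $\tau=t$.

Suppose that $\tau<\nu$ and, by symmetry, that $D_\tau\ge\lambda v_t$.
The martingale part of $D$ between $\tau$ and $\nu$ has variance at most $Cv_t^2$.
By \eqref{eq:cantelli}, with conditional probability at least $c$ it never falls to $-\lambda v_t/4$.
For large $t$, the error terms in \eqref{eq:repel} total at most $\lambda v_t/4$.
On that event, induction on $u\le\nu$ gives
\[
D_u\ge\frac{\lambda v_t}2\Big(1+c\sum_{\tau\le l<u}d_l\Big).
\]
Since $D_u\le1$ and $\sum_ld_l=\infty$, this forces $\nu<\infty$.
Thus $\Prob[\nu<\infty\mid\F_t]\ge c$ for all large $t$.

\paragraph{The limit.}
Almost surely on $\mathcal G$ there is exactly one survivor $I$, and it wins all but finitely many blocks.
Then $q_I\to1$ and $W_I/S_t\to1$.
The portfolio rule gives $\zeta_{t+1}/S_{t+1}=\alpha_I/(\alpha_I+\beta_I\gamma_t)+o(1)$.

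In the two-state model, $s_t=\zeta_t/S_t$ therefore satisfies $s_{t+1}=F(s_t)+o(1)$, where $F(s)=1/(1+\theta_I\Gamma(s)/\gamma_+)$.
Since $m_I\to1$ and $\Phi_t\le\eta$, we have $\theta_I\le\eta/4$.
If $\eta$ is small enough in terms of $\Gamma$, then $|F'|\le\theta_I\max|\Gamma'|/\gamma_+\le1/2$ on $[0,1]$.
Hence $s_t$ converges to the unique fixed point of $F$. \qed

\end{document}
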